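# Two-Bridge Point Identification of a Target Mean under Nonparametric Separable Drift

Claude

*Autonomous unpublished manuscript*

## Summary

An outcome $Y$ is recorded in a source population but not in a target population, while two bridge outcomes $Z=(Z_1,Z_2)$ and a covariate $W$ are recorded in both. Bridge-anchored analyses assume that the outcome and the bridges drift with a shared coefficient, and ask the analyst to bound the departure from that assumption. We give conditions under which neither step is needed.

The log density ratio between the populations is $f(y,w)+g(z)$, with $f$ and $g$ unknown and only measurable. In the source, each bridge is a continuous, strictly monotone function of $Y$ plus an independent error. Suppose that $Y$ is bounded and that each error density has a kink, pole or branch point of a specified type, as the Laplace, logistic and Student densities do. Then there are exactly two possibilities. If $W$, which may be binary, is associated with the bridges in the target, the entire target law is identified. Otherwise the identified set for the target mean is the whole interior of the outcome's range.

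Under integrability conditions, the same holds for unbounded outcomes with replicate bridges from a class of non-Gaussian errors, and with Gaussian bridges whose regression curve is strictly convex. It fails for linear Gaussian bridges. For a bounded outcome measured with Laplace errors of known scales, binary $W$ associated with $Z$, and bounded $g$, we construct a root-$n$ consistent estimator and a confidence interval of root-$n$ length, without smoothness conditions on either drift.

***Key words:*** Completeness; Data fusion; Measurement error; Nonignorable selection; Outcome-model drift; Transportability.

---

## 1. Introduction

Analysts often need the mean of an outcome in a cohort where it was never collected. An earlier cohort supplies the relation between the outcome and other variables, but that relation may since have changed. The usual response is a sensitivity analysis, in which the size of the change is a judgement (Steingrimsson et al., 2024).

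Lee, Jeon and Yang (2026) reduce this judgement by using *bridge outcomes*, which are measured in both cohorts. They tilt the source law by $\exp\{\gamma[t(y)+b(z)]+\kappa s\}$, with known loadings $t,b$ and a residual direction $s$. The bridges determine the shared coefficient $\gamma$, and a bound on $\kappa$ produces an interval that no sample size narrows. They argue that a separate outcome coefficient cannot be identified, since no target moment involves the outcome, so that some rule transferring bridge drift to the outcome must be assumed. Their open problems include multi-directional drift and a two-bridge construction that is robust in the drift itself. Behind both lies the question of whether the outcome's drift can be learned without being told how it relates to that of the bridges.

We use a different feature of the data. Selection on the bridges can change their joint distribution arbitrarily, but it does not change the regression of a covariate on the bridges. That regression is a ratio of two mixtures over the unobserved outcome. We prove that, for several broad classes of measurement models, such a ratio determines its numerator and denominator up to a common constant. The outcome drift can then be recovered without using the distribution of the bridges.

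There are three contributions. First, for these classes we determine the identified set under a drift $f(y,w)+g(z)$ with both functions unknown (Theorem 1). The statement covers every target in the model, with no genericity condition, and an observable association decides between point identification and no information. Second, we prove the completeness property on which this rests (Theorem 2), so it need not be assumed. It fails for linear Gaussian bridges, and we show that the mean is then unidentified for outcomes with full support and exponential moments (Proposition 1). Third, for a bounded outcome with Laplace errors and bounded $g$, we show that the inverse problem for the mean is well posed and attain the parametric rate (Theorem 4).

Three lines of work are closest. Shadow-variable and label-shift methods leave $f$ free, but set $g=0$ and rely on completeness or a related solvability condition (D'Haultfœuille, 2010; Lipton et al., 2018; Li et al., 2021). Models in which every variable may drift obtain identification from the target outcome margin (Hirano et al., 2001; Sadinle and Reiter, 2019), from parametric forms (Miao et al., 2016), or from regions where the label is known (Maity et al., 2023). Factorizable joint shift (He et al., 2022) is our model with $W$ constant, and is known not to be identified (Tasche, 2022, 2026). Finally, repeated-measurement arguments (Kotlarski, 1967; Hu and Schennach, 2008) require conditionally independent measurements in the sampled population, a property that $g$ destroys. Andrews and Kasy (2019) allow selection on one of two replicates.

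Two ideas that we use are older. Eliminating a selection factor by conditioning appears in Tang et al. (2003), and the special role of normality in measurement-error identification goes back to Reiersøl (1950).

## 2. Setup and Identification

Let $P_0$ and $P_1$ be the source and target laws of $(W,Y,Z)$, with expectations $E_0$ and $E_1$. The data determine $P_0$ and the $P_1$-law of $(W,Z)$. The estimand is $\mu_1=E_1Y$. Further covariates can be held fixed, with every object in this section allowed to depend on them.

### 2.1 The separable drift

The structural model is
$$
\frac{dP_1}{dP_0}(w,y,z)=\exp\{f(y,w)+g(z)\}. \tag{1}
$$
No variable is excluded from the drift. The outcome model may change differently at each value of $W$, and $g$ may change the margins of the bridges and their dependence. What (1) excludes is an interaction between $Z$ and $(Y,W)$.

The model contains the co-drift model of Lee et al. (2026) and its version with separate coefficients. In their Gaussian instance it also contains every value of $\kappa$.

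### 2.2 Assumptions

**Assumption 1 (Separable drift).** Model (1) holds with finite measurable $f$ and $g$. Moreover, $E_0[e^{f(Y,W)}\mid W]<\infty$ almost surely and $E_1|Y|<\infty$.

**Assumption 2 (Source measurement model).** Under $P_0$, $Y$ is nondegenerate with values in a closed interval $\mathcal Y$, and
$$Z_j=\ell_j(Y)+\varepsilon_j,\qquad j=1,2,$$
where $\varepsilon_1$, $\varepsilon_2$ and $(W,Y)$ are independent. Each $\ell_j$ is continuous and strictly monotone. Each $\varepsilon_j$ has a bounded, continuous, strictly positive density $p_j$.

When $\mathcal Y$ is bounded, the integrability conditions in Assumption 1 hold automatically.

We say that a density $p$ has an *algebraic singularity* if, after a translation, it has one of the following forms.

- **Kink.** $p=p_+$ on $[0,\infty)$ and $p=p_-$ on $(-\infty,0]$, for two distinct functions $p_\pm$ that are real-analytic on $\mathbb R$.
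- **Pole or branch point.** For some $\tau>0$, $p$ extends holomorphically to $|\operatorname{Im}t|<\tau$, and
$$p(t+i\tau)=t^{\gamma}A(t)+B(t)$$
for $t$ just below the real axis. Here $A$ and $B$ are holomorphic near $\mathbb R$, $A(0)\ne0$, and $\gamma\in\mathbb R\setminus\{0,1,2,\dots\}$. The power is the principal one, and the boundary value of the right side is nonzero at each real $t\neq0$.

The Laplace, asymmetric Laplace and two-piece normal densities have kinks. The logistic density has a double pole, since $\cosh^{-2}\{(t+i\pi)/2\}=-\sinh^{-2}(t/2)$. Every Student density qualifies, since $\{1+(t+i)^2\}^{\gamma}=t^\gamma(t+2i)^\gamma$ with $\gamma<0$. The class is dense in total variation among all densities: smooth with a narrow Gaussian, multiply by $1+\epsilon e^{-|t|}$, and normalize.

**Assumption 3 (Bridge class).** One of the following holds.

- **(A)** $\mathcal Y=[a,b]$, and $p_1$ and $p_2$ have algebraic singularities. They need not belong to the same family.
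- **(B)** $\ell_1(y)=\ell_2(y)=y$ and $p_1=p_2\propto e^{-\psi}$, where
$$\psi(t)=c_0t^2+\int_0^\infty(1-\cos st)\,\Lambda(ds).$$
Here $c_0\ge0$, and $\Lambda$ is a nonzero atomless measure with $\int(1\wedge s^2)\,\Lambda(ds)<\infty$.
- **(C)** $p_1$ and $p_2$ are Gaussian, and $\ell_2\circ\ell_1^{-1}$ is strictly convex or strictly concave.

Class (B) includes positive multiples of $|t|^r$ for $0<r<2$, of $\log(1+t^2)$ and of $\log\cosh t$, whenever $e^{-\psi}$ is integrable. It therefore covers Laplace, Student and logistic replicates of an unbounded outcome. The excluded case $\Lambda=0$ is the Gaussian.

Assumptions 2 and 3 concern only the source, where all variables are observed. The *identified set* consists of the means of all laws that satisfy Assumption 1 and reproduce the target law of $(W,Z)$.

### 2.3 Point identification

**Theorem 1 (Point identification or no information).** *Let Assumptions 1–3 hold.*

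*(i) If $W$ and $Z$ are dependent under $P_1$, then $P_1$ is the only law satisfying Assumption 1 with the observed distribution of $(W,Z)$. In particular, $\mu_1$ is point-identified.*

*(ii) If $W$ and $Z$ are independent under $P_1$, the identified set for $\mu_1$ is the open interval $(\operatorname{ess\,inf}Y,\ \operatorname{ess\,sup}Y)$.*

Write
$$k(z\mid y)=p_1\{z_1-\ell_1(y)\}\,p_2\{z_2-\ell_2(y)\},\qquad K\alpha(z)=\int k(z\mid y)\,\alpha(dy).$$
The main step is the following result.

**Theorem 2 (Pair completeness).** *Under Assumptions 2 and 3, the only symmetric finite signed measure $\sigma$ on $\mathcal Y^2$ satisfying*
$$
\iint k(z\mid y)\,k(z\mid y')\,\sigma(dy,dy')=0\qquad\text{for all }z\in\mathbb R^2 \tag{2}
$$
*is $\sigma=0$.*

*Proof sketch for Theorems 1 and 2; full proofs in Web Appendices A and B.* The observed target density is $e^{g}K\nu_w$, where $\nu_w(dy)=e^{f(y,w)}P_0(dy\mid w)$. If a rival law has measures $\nu'_w$, then two covariate values eliminate both bridge drifts:
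$$K\nu_w\,K\nu'_{w'}=K\nu_{w'}\,K\nu'_w.$$
Theorem 2 turns this into an equality of products of linear forms, and these factor uniquely.

In case (A) of Theorem 2, the singularity of one bridge isolates the larger of $y,y'$, and the singularity of the other isolates the smaller. This reduces (2) to a Volterra equation. In case (B), the kernel in (2) is, up to positive weights, a Gaussian kernel on a Hilbert space in which unordered pairs embed injectively. Case (C) follows from uniqueness of Laplace transforms. $\square$

In statistical terms, Theorem 2 gives completeness of the order statistic of two conditionally independent draws of $Y$ given $Z=z$, as $z$ varies. Mattner (1996) studies completeness of order statistics in generic parametric models.

**Corollary 1 (Separate drifts with unknown loadings).** *Let Assumptions 1–3 hold, with $W$ a third bridge that is not independent of $Y$ in the source. If the log density ratio is $f_0(y)+g_1(z_1)+g_2(z_2)+g_3(w)$, with all four functions unknown, then $P_1$ is identified.*

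For these source laws, therefore, neither a shared coefficient nor known loadings are required.

### 2.4 The linear Gaussian instance

**Proposition 1.** *Let Assumptions 1 and 2 hold with $\ell_j(y)=y$ and $\varepsilon_j\sim N(0,s_j^2)$. Suppose that $Y$ given $W$ has a positive source density on $\mathbb R$, and that $E_0[e^{f+\theta Y}\mid W]<\infty$ for every real $\theta$. Then the identified set for $\mu_1$ is $\mathbb R$, however informative $W$ is.*

In this setting a sensitivity bound, such as that of Lee et al. (2026), is indispensable. Theorem 1 shows that the need for one depends on the measurement model as well as on the absence of the outcome.

**Remark 1 (Bridges that measure a latent trait).** Suppose Assumptions 2 and 3 hold with an unobserved trait $U$ in place of $Y$, and the errors are independent of $(W,Y,U)$. Under Assumption 1, the law of $(W,U,Z)$ has separable drift with outcome factor $E_0[e^f\mid U,W]$. If $W$ and $Z$ are dependent in the target, the proof of Theorem 1 identifies this factor and $e^g$ up to reciprocal constants. Hence $P_1$ is identified whenever $h\mapsto E_0[h(Y,W)\mid U,W]$ is injective on functions that are integrable given $W$.

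**Remark 2 (Scope of Theorem 1).** Separability remains an assumption. It restricts the observed regression of $W$ on $Z$ and so can be refuted, but the data cannot establish it. Corollary 2 bounds the effect of small violations in the Laplace case.

## 3. Estimation and Inference

In this section $\mathcal Y=[a,b]$, $W\in\{0,1\}$, and $k$ is treated as known. We observe $2n$ independent target units.

### 3.1 Estimation

Let $\mathcal N$ be the set of probability measures on $[a,b]\times\{0,1\}$. Write its elements as $\nu=(\nu_0,\nu_1)$, put $\nu_+=\nu_0+\nu_1$, and define
$$\pi_\nu=\frac{K\nu_1}{K\nu_+},\qquad m_\nu=\frac{K(y\nu_+)}{K\nu_+}.$$
Let $\nu^\star\in\mathcal N$ be proportional to $e^{f(y,w)}P_0(dy,dw)$. Whatever $g$ is,
$$P_1(W=1\mid Z)=\pi_{\nu^\star}(Z),\qquad E_1[Y\mid Z]=m_{\nu^\star}(Z).$$

**Stage 1: outcome drift.** On the first $n$ units, let $\hat\nu$ minimize $\sum_i\{W_i-\pi_\nu(Z_i)\}^2$ over $\mathcal N$. Put $\hat\pi=\pi_{\hat\nu}$ and $\hat m=m_{\hat\nu}$. From now on, sums and empirical means $\mathbb P_n$ refer to the other $n$ units.

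**Theorem 3 (Consistency).** *In the setting of this section, let Assumptions 1–3 hold and let $W$ and $Z$ be dependent under $P_1$. Then $\mathbb P_n\hat m\to\mu_1$ in probability.*

**Stage 2: debiased target mean.** We adapt the balancing construction of Hirshberg and Wager (2021). For $\omega\in\mathbb R^n$, let $\|\omega\|_n^2=n^{-1}\sum_i\omega_i^2$ and
$$
I(\omega)=\max_{y\in[a,b],\ w\in\{0,1\}}\left|\frac1n\sum_i\frac{k(Z_i\mid y)}{K\hat\nu_+(Z_i)}\Big[y-\hat m(Z_i)-\omega_i\{w-\hat\pi(Z_i)\}\Big]\right|. \tag{3}
$$
Let $\hat\omega$ minimize the convex function $I(\omega)^2+\|\omega\|_n^2/n$, and set
$$\hat\mu_1=\frac1n\sum_i\Big[\hat m(Z_i)+\hat\omega_i\{W_i-\hat\pi(Z_i)\}\Big].$$
Neither stage estimates the bridge drift.

### 3.2 Root-$n$ inference

**Theorem 4 (Parametric rate with nonparametric drifts).** *In addition to the conditions of Theorem 3, let $\ell_j(y)=y$, let $p_j(t)\propto e^{-r_j|t|}$ with known $r_1,r_2>0$, and let $g$ be bounded. Then*
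$$\hat\mu_1-\mu_1=O_p(n^{-1/2}).$$
*For each such $P_1$ and each $\delta\in(0,1)$, the interval*
$$
\hat\mu_1\pm\left[I(\hat\omega)+\big(b-a+\|\hat\omega\|_n\big)\sqrt{\frac{\log(5/\delta)}{2n}}\right] \tag{4}
$$
*has length $O_p(n^{-1/2})$ and asymptotic coverage at least $1-\delta$.*

*Proof sketch; full proof in Web Appendix C.* The kinks make $K\nu$ a multiplication operator in the second primitive of $\nu$, plus a compact operator. Together with Theorem 2, this bounds the error in that primitive by the error in $\pi_\nu$. Second primitives of positive measures are convex, so Stage 1 attains the rate $n^{-2/5}$ without smoothness of $f$. Stage 2 controls the first-order bias. $\square$

**Corollary 2 (Departures from the model).** *Let $P_1$ satisfy the conditions of Theorem 4, and let $\tilde P$ be any law with $|\log(d\tilde P/dP_1)|\le\eta\le1$. If $\tilde\nu$ minimizes $\tilde E\{W-\pi_\nu(Z)\}^2$ over $\mathcal N$, then*
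$$|\tilde E\,m_{\tilde\nu}(Z)-\tilde EY|\le C\eta,$$
*where $C$ depends only on $P_1$ and the measurement model.*

This covers nonseparable drift and misspecified error densities alike. The bias therefore degrades continuously when the exact analytic form of the errors is lost.

## 4. Discussion

For the measurement models of Assumption 3, two bridges and one associated covariate determine the target law under any separable drift satisfying Assumption 1. The bridges may drift in ways unrelated to the outcome. Within this model, co-drift becomes a statement about identified quantities.

Three matters remain open. First, Assumption 3 is sufficient but is not a classification of all error laws, and non-normality alone does not give pair completeness. With $\ell_j(y)=y$ and $p_j(t)=\exp(t-e^t)$, the kernel in (2) depends on $(y,y')$, apart from a positive weight, only through $e^{-y}+e^{-y'}$. Second, the parametric rate is proved only for Laplace errors with known scales, and we have not derived an efficiency bound. Third, coverage in Theorem 4 is pointwise in $P_1$. We do not claim uniformity as the association between $W$ and $Z$ weakens, and Theorem 1(ii) shows that all information is lost in the limit.

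---

## Web Appendix A: Proofs of the Identification Results

This appendix uses Theorem 2, which is proved independently in Web Appendix B. Since $k$ is bounded and continuous, $K\alpha$ is continuous for every finite signed measure $\alpha$.

### A.1 A cancellation lemma

**Lemma A.1.** *Under Assumptions 2 and 3, $K$ is injective on finite signed measures. If $\alpha_0,\alpha_1,\beta_0,\beta_1$ are such measures, $\alpha_0$ and $\alpha_1$ are linearly independent, and*
$$K\alpha_0\,K\beta_1=K\alpha_1\,K\beta_0\quad\text{almost everywhere},$$
*then $(\beta_0,\beta_1)=c(\alpha_0,\alpha_1)$ for a constant $c$.*

*Proof.* If $K\alpha=0$, then $\alpha\otimes\alpha$ satisfies (2), so $\alpha=0$.

For the second claim, the symmetrization of $\alpha_0\otimes\beta_1-\alpha_1\otimes\beta_0$ satisfies (2), by continuity, and so vanishes. Integrating $\phi\otimes\phi$ gives
$$\alpha_0(\phi)\,\beta_1(\phi)=\alpha_1(\phi)\,\beta_0(\phi)$$
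for every bounded measurable $\phi$. A product of two linear forms vanishes on a vector space only if one of them does. On the kernel of $\alpha_0$ the form $\alpha_1$ is not identically zero, so $\beta_0$ vanishes there. Hence $\beta_0=c\alpha_0$. It follows that $\alpha_0(\phi)\,(\beta_1-c\alpha_1)(\phi)=0$ for all $\phi$, so $\beta_1=c\alpha_1$. $\square$

### A.2 Proof of Theorem 1

Put $\nu_w(dy)=e^{f(y,w)}P_0(dy\mid w)$. The target density of $(W,Z)$ with respect to $P_0(dw)\,dz$ is $e^{g(z)}K\nu_w(z)$. For almost every $w$, the measure $\nu_w$ is finite and nonzero. When $\mathcal Y$ is bounded, finiteness follows already from $K\nu_w(z)<\infty$, because $k(z\mid\cdot)$ is bounded below.

By injectivity of $K$, the variables $W$ and $Z$ are independent under $P_1$ exactly when almost all the $\nu_w$ are proportional to one measure.

*Part (i).* Let a rival law have components $g'$ and $\nu'_w$. For all $w$ in a set $\mathcal W$ of full measure,
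$$e^{g}K\nu_w=e^{g'}K\nu'_w\quad\text{for almost every }z. \tag{A.1}$$
Choose $w,w'\in\mathcal W$ with $\nu_w$ and $\nu_{w'}$ linearly independent. Equation (A.1) gives $K\nu_wK\nu'_{w'}=K\nu_{w'}K\nu'_w$, so Lemma A.1 gives $\nu'_w=c\nu_w$ with $c>0$. Then (A.1) gives $e^g=ce^{g'}$ almost everywhere. Applying (A.1) and injectivity once more, $\nu'_v=c\nu_v$ for every $v\in\mathcal W$. The two joint laws coincide.

*Part (ii).* Here $Y$ and $W$ are independent given $Z$ under $P_1$. Fix $c\in(\mu_1,\operatorname{ess\,sup}Y)$. For $\theta\ge0$ define
$$\frac{dP^\theta}{dP_1}=\frac{1+\theta\mathbf 1\{Y>c\}}{1+\theta P_1(Y>c\mid Z)}.$$
This law satisfies Assumption 1. The displayed ratio has conditional mean one given $(W,Z)$, so $P^\theta$ reproduces the observed law.

On $\{Y>c\}$ the ratio is at least one. On $\{Y\le c\}$ it decreases to zero as $\theta\to\infty$, because $k>0$ implies $P_1(Y>c\mid Z)>0$. Therefore the mean of $Y$ under $P^\theta$ exceeds $c$ for large $\theta$. That mean is continuous in $\theta$ and starts at $\mu_1$, so it takes the value $c$. Values below $\mu_1$ are obtained symmetrically.

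Every law in the model is equivalent to $P_0$ and $Y$ is nondegenerate, so no mean lies outside the stated open interval. $\square$

### A.3 Proofs of Corollary 1 and Proposition 1

In Corollary 1, $\nu_w=e^{f_0(y)+g_3(w)}P_0(dy\mid w)$. If these measures were all proportional, $P_0(dy\mid w)$ would not depend on $w$. Thus Theorem 1(i) applies. $\square$

For Proposition 1, fix $d\in\mathbb R$ and consider the law of $(W,Y+d,Z)$ under $P_1$. It has the same observed margin, and its outcome mean is $\mu_1+d$. Since
$$k(z\mid y-d)=k(z\mid y)\exp\Big\{-\sum_j\frac{d(z_j-y)+d^2/2}{s_j^2}\Big\},$$
and $P_0(dy\mid w)$ has a positive density, this law has the form (1). The exponential moments give the required integrability. $\square$

## Web Appendix B: Proof of Pair Completeness

Let $\Delta=\{(y,y')\in\mathcal Y^2:y\le y'\}$, and define functions on $\Delta$ by
$$G_j(z)(y,y')=p_j\{z-\ell_j(y)\}\,p_j\{z-\ell_j(y')\}.$$
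Folding a symmetric measure onto $\Delta$, it suffices to prove that a finite signed measure $\sigma$ on $\Delta$ is zero if it annihilates every product $G_1(z_1)G_2(z_2)$.

### B.1 Case (A): algebraic singularities

The class of densities with an algebraic singularity is closed under translation and reflection. For poles and branch points, closure under reflection follows from $p(\bar t)=\overline{p(t)}$. We may therefore assume that both $\ell_j$ are increasing and that the singularities have real part zero.

Let $\mathcal V_j$ be the closed linear span of $\{G_j(z):z\in\mathbb R\}$ in the complex space $C(\Delta)$. Then $\sigma$ annihilates $H_1H_2$ whenever $H_j\in\mathcal V_j$.

For real $s$, let $\mathcal R^s$ denote convolution with the distribution $x_+^{s-1}/\Gamma(s)$. We use the following standard facts (Hörmander, 1990, Chapters 3 and 4). On smooth functions with support bounded below, $\mathcal R^s\mathcal R^{s'}=\mathcal R^{s+s'}$, $\mathcal R^0$ is the identity, and $\mathcal R^{-1}$ is differentiation. These operators do not extend supports to the left. Also,
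$$(t+i0)^\gamma-(t-i0)^\gamma=-\frac{2\pi i}{\Gamma(-\gamma)}\,\frac{t_-^\gamma}{\Gamma(\gamma+1)}. \tag{B.1}$$

Fix $a<c<c'<b$, and put $Q=[a,c]\times[c',b]$.

**Lemma B.1 (One-sided elements).** *There are continuous functions $D_1$ and $R_1$, with $D_1$ nowhere zero on $Q$, that have the following property. For every smooth $u$ supported in $(\ell_1(c'),\infty)$, the space $\mathcal V_1$ contains a function that vanishes when $y'\le c'$ and, on $Q$, equals*
$$
D_1(y,y')\left[u\{\ell_1(y')\}+\int_{\ell_1(c')}^{\ell_1(y')}R_1(x,y,y')\,u(x)\,dx\right]. \tag{B.2}
$$

*Proof.* Drop the subscript 1. Let $\phi$ be smooth with compact support in $(\ell(c'),\infty)$.

*Step 1: the jump at a kink.* Define $G_+$ as $G$, with $p_+$ in place of $p$. Its integral against any finite measure on $\Delta$ is real-analytic in $z$, and $G_+(z)=G(z)$ for $z>\ell(b)$. By the Hahn–Banach theorem, $G_+(z)\in\mathcal V$ for all real $z$. Hence
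$$H_\phi=\int\phi(x)\{G(x)-G_+(x)\}\,dx\in\mathcal V.$$
This function vanishes when $y'\le c'$. On $Q$ we have $x>\ell(y)$ throughout the support of $\phi$, so
$$
H_\phi(y,y')=\int\phi(x)\,q\{x-\ell(y)\}\,e\{x-\ell(y')\}\,dx,\qquad e(t)=E(t)\frac{t_-^\gamma}{\Gamma(\gamma+1)}. \tag{B.3}
$$
Here $q=p$ on $(0,\infty)$, $e=p-p_+$, and $\gamma$ is the order of the zero of $p_--p_+$ at the origin. Thus $E$ is smooth with $E(0)\ne0$, and $q$ is smooth and nowhere zero on $(0,\infty)$.

*Step 2: the jump at a pole or branch point.* Continue $p$ across the line $\operatorname{Im}t=\tau$ to the right of $i\tau$, and then leftwards just above that line. For large $L$ and small $\eta_0$, this makes $z\mapsto G(z)$ a holomorphic $C(\Delta)$-valued function on the connected set
$$\{|\operatorname{Re}z|<L,\ -\eta_0<\operatorname{Im}z<\tau+\eta_0\}\setminus\{i\tau+(-\infty,\ell(b)]\}.$$
By the identity theorem and Hahn–Banach, all its values lie in $\mathcal V$. Put
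$$H_\phi=\lim_{\eta\downarrow0}\int\phi(x)\{G(x+i\tau+i\eta)-G(x+i\tau-i\eta)\}\,dx.$$
The limit exists in $C(\Delta)$. Indeed, $\|G(x+i\tau\pm i\eta)\|\le C\eta^{-N}$ for some integer $N$. An $(N+1)$-fold primitive on either side therefore extends continuously to the line, and we may integrate by parts. So $H_\phi\in\mathcal V$.

If $y'\le c'$, neither factor of $G$ jumps on the support of $\phi$, and $H_\phi=0$. On $Q$, only the factor containing $y'$ jumps. By (B.1), formula (B.3) holds as a distributional pairing, with $q(t)=t^\gamma A(t)+B(t)$ and $E=-2\pi iA/\Gamma(-\gamma)$. Again $q$ has no zero on $(0,\infty)$, and $E(0)\neq0$ because $\gamma\notin\{0,1,2,\dots\}$.

*Step 3: removing the fractional integral.* Write $s=\gamma+1$, $\xi=\ell(y')$ and $F(x)=E(x-\xi)\,q\{x-\ell(y)\}$. In both cases (B.3) reads
$$H_\phi=\mathcal R^s(F\phi)(\xi)\quad\text{on }Q.$$
For $x\ge\ell(c')$, the function $F$ and all its $x$-derivatives are continuous in $(x,y,y')$. Take $\phi=\mathcal R^{-s}u$, cut off smoothly to the right of $\ell(b)+1$, and expand
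$$F(x)=\sum_{l<N}\frac{(-1)^lF^{(l)}(\xi)}{l!}(\xi-x)^l+(\xi-x)^NF_N(x).$$
Multiplying the kernel of $\mathcal R^s$ by $(\xi-x)^l$ gives $s(s+1)\cdots(s+l-1)$ times the kernel of $\mathcal R^{s+l}$. The term $l=0$ therefore contributes $F(\xi)u(\xi)$. Each term with $1\le l<N$ contributes a continuous multiple of $\mathcal R^lu(\xi)$, which is an integral of the type in (B.2).

The remainder is $\int\varrho(x)\,\mathcal R^{-s}u(x)\,dx$, where $\varrho$ is a constant times $(\xi-x)_+^{s+N-1}F_N(x)$. Choose a nonnegative integer $M\ge s+1$, and then $N$ so large that $\varrho$ is $M$ times continuously differentiable. Since $\mathcal R^{-s}u$ is the $M$th derivative of $\mathcal R^{M-s}u$, integration by parts and Fubini's theorem express the remainder as another integral of the type in (B.2), with a continuous kernel.

Finally, $D=F(\xi)=E(0)\,q\{\ell(y')-\ell(y)\}$ has no zero on $Q$. Factoring it out gives (B.2). $\square$

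*Proof of Theorem 2 in case (A).* Apply Lemma B.1 to the second bridge after reflecting both $Y$ and $Z_2$. For smooth $v$ supported in $(-\infty,\ell_2(c))$, this gives an element of $\mathcal V_2$ that vanishes when $y\ge c$ and equals
$$
D_2(y,y')\left[v\{\ell_2(y)\}+\int_{\ell_2(y)}^{\ell_2(c)}R_2(x',y,y')\,v(x')\,dx'\right]
$$
on $Q$, with $D_2$ nowhere zero.

Use the coordinates $\xi=\ell_1(y')$ and $\zeta=\ell_2(y)$ on $Q$, and put $\xi_0=\ell_1(c')$ and $\zeta_0=\ell_2(c)$. The product of the two elements vanishes off $Q$. On $Q$ it equals $D_1D_2\,(\mathrm{Id}+T)(u\otimes v)$, where
$$
TU(\xi,\zeta)=\int_{\xi_0}^{\xi}R_1\,U(x,\zeta)\,dx+\int_{\zeta}^{\zeta_0}R_2\,U(\xi,x')\,dx'+\int_{\xi_0}^{\xi}\!\int_{\zeta}^{\zeta_0}R_1R_2\,U(x,x')\,dx'\,dx.
$$
Let $C_*$ be the space of continuous functions on $Q$ that vanish on the edges $\xi=\xi_0$ and $\zeta=\zeta_0$. The operator $T$ preserves $C_*$. In the equivalent norm $\sup e^{-\theta(\xi-\zeta)}|U|$, its operator norm is at most $2C/\theta+C^2/\theta^2$, where $C$ bounds $|R_1|$ and $|R_2|$. For large $\theta$ this is less than one, so $\mathrm{Id}+T$ is invertible on $C_*$.

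The products $u\otimes v$ span a dense subspace of $C_*$. Hence $D_1D_2\sigma$ annihilates $C_*$, and $\sigma$ vanishes on $[a,c)\times(c',b]$. Countably many such rectangles cover $\{y<y'\}$, so $\sigma$ is carried by the diagonal.

Regard $\sigma$ as a measure on $[a,b]$. Let $\sigma'$ be the image of $p_2\{-\ell_2(y)\}^2\sigma(dy)$ under $\ell_1$. Equation (2) at $z_2=0$ gives $p_1^2*\sigma'=0$. The Fourier transform of the integrable function $p_1^2$ is nonzero near the origin, and that of the compactly supported $\sigma'$ is entire. Hence $\sigma'=0$, and so $\sigma=0$. $\square$

### B.2 Case (B): replicate bridges

We use the embedding of Schoenberg (1938) and the strict positive definiteness of Gaussian kernels on Hilbert spaces (compare Christmann and Steinwart, 2010). In the separable real Hilbert space $\mathbb R\oplus L^2(\Lambda;\mathbb C)$, put
$$\Phi(t)=\big(\sqrt{2c_0}\,t,\ s\mapsto e^{ist}-1\big),\qquad V(t_1,t_2)=\Phi(t_1)+\Phi(t_2).$$
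Then $\|\Phi(t)-\Phi(t')\|^2=2\psi(t-t')$. For $z=(z_1,z_2)$ and $\mathbf y=(y_1,y_2)$, expanding the squares gives
$$
\sum_{j,l=1}^2\psi(z_j-y_l)=\tfrac12\|V(z)-V(\mathbf y)\|^2+\psi(z_1-z_2)+\psi(y_1-y_2).
$$
Put $\tilde\sigma=e^{-\psi(y_1-y_2)}\sigma$. Equation (2) becomes
$$\int e^{-\|V(z)-V(\mathbf y)\|^2/2}\,\tilde\sigma(d\mathbf y)=0\qquad\text{for all }z.$$
Integrate this against $\tilde\sigma(dz)$ and expand the exponential of the inner product. The weighted series is absolutely bounded by one, so
$$\sum_{l\ge0}\frac1{l!}\left\|\int V^{\otimes l}e^{-\|V\|^2/2}\,d\tilde\sigma\right\|^2=0.$$
Every tensor moment therefore vanishes. Summing the exponential series again gives
$$\int e^{i\langle h,V\rangle}e^{-\|V\|^2/2}\,d\tilde\sigma=0$$
for every $h$ in the Hilbert space. By uniqueness of characteristic functionals, the image of $\tilde\sigma$ under $V$ is zero.

Suppose $V(y_1,y_2)=V(x_1,x_2)$. The entire function $s\mapsto e^{isy_1}+e^{isy_2}-e^{isx_1}-e^{isx_2}$ then vanishes $\Lambda$-almost everywhere, and hence on an uncountable set. It is identically zero, so the two unordered pairs agree. Thus $V$ is continuous and injective on the $\sigma$-compact set $\Delta$, and it maps Borel sets to Borel sets. It follows that $\tilde\sigma=0$, and so $\sigma=0$. $\square$

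### B.3 Case (C): curved Gaussian bridges

Absorb the error means into the $\ell_j$. Up to a nonzero factor depending on $z$ and a rescaling of $z$, the left side of (2) is the everywhere finite Laplace transform of the image of a positively reweighted $\sigma$ under
$$(y,y')\mapsto\big(\ell_1(y)+\ell_1(y'),\ \ell_2(y)+\ell_2(y')\big).$$
That image is therefore zero. With the first coordinate fixed, strict convexity or concavity makes the second strictly monotone in $|\ell_1(y)-\ell_1(y')|$. The map is thus continuous and injective on $\Delta$, and $\sigma=0$. $\square$

## Web Appendix C: Proofs for Estimation

Write $\pi=\pi_{\nu^\star}$ and $m=m_{\nu^\star}$. Dependence of $W$ and $Z$ means that $\nu_0^\star$ and $\nu_1^\star$ are linearly independent.

### C.1 Proof of Theorem 3

The set $\mathcal N$ is compact and metrizable in the weak topology. For each $z$, both $\pi_\nu(z)$ and $m_\nu(z)$ are continuous in $\nu$, and they are uniformly bounded. The uniform law of large numbers therefore applies to the least-squares criterion.

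A population minimizer satisfies $\pi_\nu=\pi$ almost everywhere, that is, $K\nu^\star_0K\nu_1=K\nu^\star_1K\nu_0$. Lemma A.1 and normalization give $\nu=\nu^\star$. Hence $\hat\nu\to\nu^\star$ weakly, in probability. Dominated convergence and independence of the two half-samples give $\mathbb P_n\hat m\to E_1m(Z)=\mu_1$. $\square$

### C.2 Well-posedness for Laplace errors

Assume the conditions of Theorem 4. Replace $k(z\mid y)$ by $k(z\mid y)/k(z\mid a)$, which changes none of the ratios in Section 3. For $y\in J=[a-1,b+1]$, the new kernel is bounded above and below and is Lipschitz in $y$, uniformly in $z$. Because $g$ is bounded, the target density of $Z$ is bounded below on compact sets, and its marginal densities are bounded above.

For a finite signed measure $\beta$ on $[a,b]$, put
$$t_\beta(x)=\int(x-y)_+\,\beta(dy),\qquad x\in J.$$
Let $\chi$ be smooth, equal to one on $(-\infty,b+\frac12]$ and to zero on $[b+\frac34,\infty)$. If $\phi'$ has bounded variation, Taylor's formula gives $\int\phi\,d\beta=\int_J t_\beta\,d(\chi\phi)'$. The second derivative of $k(z\mid\cdot)$ consists of a bounded function and the atoms $-2r_jk(z\mid z_j)$ at $z_j$. Therefore
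$$
K\beta(z)=a_1(z)\,t_\beta(z_1)+a_2(z)\,t_\beta(z_2)+\int_JC(z,x)\,t_\beta(x)\,dx, \tag{C.1}
$$
where $C$ is bounded and $a_j(z)=-2r_j\chi(z_j)k(z\mid z_j)\mathbf 1\{z_j\in J\}$. A formula of the same type holds for $K(y\beta)$. It follows that
$$\|K\beta\|_p+\|K(y\beta)\|_p\lesssim\|t_\beta\|_p,\qquad p=2,\infty, \tag{C.2}$$
where functions of $z$ are measured under $P_1$ and functions of $x$ under Lebesgue measure on $J$.

For a pair $\beta=(\beta_0,\beta_1)$, regard $t_\beta$ and $K\beta$ as vectors. Put $v=(-\pi,1-\pi)^\top$ and $S\beta=v^\top K\beta$. Call $\beta$ *centered* if $\beta_+$ has total mass zero.

**Lemma C.1 (Stability).** *There is a constant $C$ such that $\|t_\beta\|_2\le C\|S\beta\|_2$ for every centered $\beta$.*

*Proof.* Suppose instead that centered pairs $\beta^l$ satisfy $\|t^l\|_2=1$ and $\|S\beta^l\|_2\to0$, where $t^l=t_{\beta^l}$. Pass to a subsequence with weak limit $t$. All these functions vanish to the left of $a$ and are affine to the right of $b$, so the convergence is strong outside $[a,b]$. Formula (C.1) extends $S$ to a bounded operator on $L^2(J)^2$, and $St=0$.

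*Step 1: the convergence is strong.* Let $d^l=t^l-t$, so that $Sd^l\to0$. The integral term of (C.1) is a compact operator. On the square $[a-2,b+2]^2$ we therefore have
$$a_1v^\top d^l(z_1)+a_2v^\top d^l(z_2)\to0\quad\text{in }L^2.$$
The inner product of these two summands tends to zero, since it is a quadratic form in $d^l$ with a Hilbert–Schmidt kernel. So each summand tends to zero, and
$$\int_a^bd^l(x)^\top M(x)\,d^l(x)\,dx\to0,\qquad M(x)=\int_{a-2}^{b+2}(a_1^2\,vv^\top)(x,z_2)\,dz_2.$$
The matrix $M$ is continuous on $[a,b]$. If $M(x)$ were singular, $\pi(x,\cdot)$ would equal a constant $c$ on $[a-2,b+2]$. It would then equal $c$ on $\mathbb R$, because it is constant on each side of $[a,b]$. This would give
$$p_2*\{p_1(x-\cdot)(\nu_1^\star-c\nu_+^\star)\}=0.$$
The Laplace characteristic function has no zeros, so $\nu_1^\star=c\nu_+^\star$, contrary to linear independence. Thus $M$ is uniformly positive definite, $d^l\to0$, and $\|t\|_2=1$.

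*Step 2: the limit comes from a measure.* Let $\mathcal B$ be the algebra of locally absolutely continuous functions whose derivative has locally bounded variation. It contains the reciprocal of each nonvanishing member.

For almost every $z_2$, the equation $St(x,z_2)=0$ holds for almost every $x$. Fix $x_0\in[a,b]$. By Step 1, we can choose two such values of $z_2$ at which $\pi(x_0,\cdot)$ differs. At these values, $v$, $a_1$ and $a_2$ belong to $\mathcal B$ as functions of $x$ near $x_0$, and $a_1\neq0$ there.

On each side of $x'=x$, the factor $e^{-r_1|x-x'|}$ is a function of $x$ times a function of $x'$. The integral term in (C.1) is therefore a combination, with coefficients in $\mathcal B$, of
$$\int_{x'<x}h_-(x')\,t(x')\,dx'\qquad\text{and}\qquad\int_{x'>x}h_+(x')\,t(x')\,dx',$$
where $h_\pm$ have bounded variation.

Solving the two linear equations for $t(x)$ shows first that $t$ is absolutely continuous near $x_0$. The products $h_\pm t$ then have bounded variation there, and the same equations show that $t\in\mathcal B$ near $x_0$. Since $x_0$ was arbitrary, $\beta=t''$ is a pair of finite signed measures on $[a,b]$, and $t=t_\beta$. The pair is centered, because total mass is the slope to the right of $b$.

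*Step 3: contradiction.* The equation $S\beta=0$ says that $K\nu_0^\star K\beta_1=K\nu_1^\star K\beta_0$. Lemma A.1 gives $\beta=c\nu^\star$, and centering forces $c=0$. This contradicts $\|t\|_2=1$. $\square$

### C.3 Proof of Theorem 4

*Step 1: the rate of Stage 1.* For $\nu\in\mathcal N$, the components of $t_\nu$ are convex, uniformly bounded and 1-Lipschitz. Such functions have uniform-norm metric entropy $O(\epsilon^{-1/2})$ (Bronshtein, 1976). By (C.2), so does $\{\pi_\nu:\nu\in\mathcal N\}$.

For a bounded response and a bounded, correctly specified regression class with this entropy, least squares has $L^2$ error $O_p(n^{-2/5})$ (van der Vaart and Wellner, 1996, Theorem 3.4.1 and Lemma 3.4.2). Since
$$\pi_\nu-\pi=S(\nu-\nu^\star)/K\nu_+, \tag{C.3}$$
Lemma C.1 gives $\|t_{\hat\nu-\nu^\star}\|_2=O_p(n^{-2/5})$. This function is uniformly Lipschitz, so its supremum norm is $O_p(n^{-4/15})$. With $R=K\nu^\star_+/K\hat\nu_+$, bound (C.2) yields
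$$\|\hat\pi-\pi\|_\infty+\|\hat m-m\|_\infty+\|R-1\|_\infty=O_p(n^{-4/15}). \tag{C.4}$$

*Step 2: the weights.* Condition on $\hat\nu$, and define the linear maps
$$L_m\beta=\frac{K(y\beta_+)-\hat mK\beta_+}{K\hat\nu_+},\qquad L_\pi\beta=\frac{K\beta_1-\hat\pi K\beta_+}{K\hat\nu_+}.$$
The numerator of $L_\pi\beta$ is $S\beta+(\pi-\hat\pi)K\beta_+$. By (C.2), (C.4) and Lemma C.1, with probability tending to one,
$$|E_1L_m\beta|\lesssim\|t_\beta\|_2\lesssim\|L_\pi\beta\|_2\qquad\text{for all centered }\beta.$$
The Riesz representation theorem supplies a function $\alpha$ with $\|\alpha\|_2\le C$ and $E_1[L_m\beta-\alpha L_\pi\beta]=0$ for all centered $\beta$.

Take $\beta$ to be the point mass at $(y,w)$ minus $\hat\nu$, and note that $L_m\hat\nu=L_\pi\hat\nu=0$. This shows that each summand in (3) has mean zero when $\omega_i=\alpha(Z_i)$. The summand and its derivative in $y$ are bounded by $C\{1+|\alpha(Z_i)|\}$. Their average $X_w(y)$ therefore satisfies
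$$E\sup_y|X_w(y)|\le E|X_w(a)|+\int_a^bE|X_w'(y)|\,dy\lesssim n^{-1/2}.$$
Comparing $\hat\omega$ with these weights in the Stage 2 criterion gives
$$I(\hat\omega)=O_p(n^{-1/2}),\qquad\|\hat\omega\|_n=O_p(1). \tag{C.5}$$

*Step 3: the error.* We have the identity
$$
\hat\mu_1-\mu_1=(\mathbb P_nm-\mu_1)+\mathbb P_n\{\hat\omega(W-\pi)\}-\mathbb P_n\{m-\hat m-\hat\omega(\pi-\hat\pi)\}. \tag{C.6}
$$
Integrating the average inside (3) against the probability measure $\nu^\star$ gives
$$\big|\mathbb P_n\big[R\{m-\hat m-\hat\omega(\pi-\hat\pi)\}\big]\big|\le I(\hat\omega).$$
By (C.4) and (C.5), replacing $R$ by one costs $O_p(n^{-8/15})$. The last term of (C.6) is therefore at most $I(\hat\omega)+o_p(n^{-1/2})$ in absolute value.

The weights depend only on $\hat\nu$ and the $Z_i$. Apply Hoeffding's inequality to the first term of (C.6), and conditionally on $\hat\nu$ and the $Z_i$ to the second. With probability at least $1-\delta$, their absolute values sum to at most
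$$\big(b-a+\|\hat\omega\|_n\big)\sqrt{\log(4/\delta)/(2n)}.$$
Together with (C.5), this proves the rate and the stated length. The use of $\log(5/\delta)$ in (4) leaves a margin of at least a fixed multiple of $n^{-1/2}$, which absorbs the remainder and gives the coverage. $\square$

### C.4 Proof of Corollary 2

The regression $\tilde P(W=1\mid Z)$ is uniformly within $O(\eta)$ of $\pi$, and the $L^2$ norms under $\tilde P$ and $P_1$ are uniformly equivalent. Since $\nu^\star$ is a competitor in the minimization, $\|\pi_{\tilde\nu}-\pi\|_2=O(\eta)$. Equation (C.3), Lemma C.1 and (C.2) then give $\|m_{\tilde\nu}-m\|_2=O(\eta)$. Finally, $m(Z)-Y$ is bounded and has mean zero under $P_1$, so its mean under $\tilde P$ is $O(\eta)$. $\square$
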